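# Weak Directional Priors Give Dimension-Free Causal Discovery in Linear Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge should reduce the amount of data needed to learn a linear Bayesian network (LBN), but current rates do not show this. Hwang et al. [2026] use edge-specific priors and recover a $p$-node LBN of moralized degree $d_M$ from order $d_M^2\log p$ sub-Gaussian samples, or order $d_M^2p^{2/m}$ samples with $4m$ moments. Neither rate depends on the prior. We determine how much a noisy prior can save. Suppose that it ranks every true neighbor among the top $r$ candidates, and labels directed edges with independent errors and an arbitrarily small advantage $\gamma$ over guessing. Under their structural conditions and bounded fourth moments,
$$
n\asymp\log\min\{p,\ r/(\gamma\varepsilon)\}
$$
samples suffice for at most $\varepsilon p$ wrong edges in expectation, and this order is minimax optimal. The sample size therefore stays bounded as $p$ grows. Without directional information, order $\log p$ samples are needed even when the skeleton is known. The estimator retains polynomial-time exact recovery from $O(\log p)$ samples under any prior. In the dimension-free regime it uses exhaustive search, which we replace by polynomial-time algorithms for two broad model classes.

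## 1 INTRODUCTION

Learning a high-dimensional LBN is hard when observations are scarce, and this is the main reason to consult experts, related datasets, or language models. Probabilistic edge modulation (PEM) [Hwang et al., 2026] feeds such information into a backward elimination algorithm. Its main theorem bounds the probability of returning a wrong graph by
$$
4p^2\exp\{-C_{sub}\,n/(d_M+1)^2\}\quad\text{or}\quad C_{bm}\,p^2(d_M+1)^{2m}/n^m, \tag{1}
$$
according to the tails of the errors. These bounds are vacuous for $n=o(\log p)$, however good the prior is. So are the sharper exact-recovery guarantees in Table 1.

Two obstacles appear below this sample size. First, some local estimates are inevitably wrong, and one wrong elimination can reverse an arbitrarily long chain of edges. Second, a weak prior cannot correct decisions one at a time, since each of its labels may be wrong with probability 49%.

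We address both through *repair plans*. A plan marks a few nodes and specifies when they may be eliminated. We show that one short plan undoes all propagation of local errors. There are few short plans, so a weak prior can select a good one by pooling its evidence over many edges.

**Table 1: Sample sizes for LBN learning.**

| Work | Target | Errors | Order of $n$ |
|---|---|---|---|
| Ghoshal and Honorio [2018] | exact | sub-Gaussian; $4m$ moments | $d_M^4\log p$; $d_M^4p^{2/m}$ |
| Hwang et al. [2026] | exact | sub-Gaussian; $4m$ moments | $d_M^2\log p$; $d_M^2p^{2/m}$ |
| Gao et al. [2022], Daskalakis et al. [2025] | exact | Gaussian | $d_{in}\log(p/d_{in})$ |
| Shin et al. [2026] | exact | Gaussian | $d_{in}\log p$ |
| **This work** | $\varepsilon p$ errors, $\varepsilon\ge p^{-2}$ | four moments | $\log\min\{p,r/(\gamma\varepsilon)\}$ |

Here $d_{in}$ is the maximum indegree. Identifiability conditions differ between rows, and model constants are suppressed. Our constants bound the degree, so we do not count the absence of a degree factor as a gain.

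The paper makes three contributions.

- **Prior-adaptive consistency.** Theorem 5.1 implies both bounds in (1), with suitable constants. It also bounds the expected number of wrong edges at sample sizes that do not grow with $p$.
- **Matching lower bounds.** Theorem 5.2 and Corollary 5.3 show that the order of the sample size is optimal jointly in $p,r,\gamma$ and $\varepsilon$. A method that keeps only undirected inclusion strengths, as PEM does, cannot be dimension-free.
- **Polynomial-time estimation.** For fixed $\gamma$ and $\varepsilon$, Theorem 5.4 attains the dimension-free rate efficiently. It covers every $\gamma>0$ on graphs with small separators, and every graph in the class when variances are equal and $\gamma$ exceeds a constant.

## 2 BACKGROUND

**Linear Bayesian Network.** Let $G=(V,E)$ be a directed acyclic graph on $V=[p]$, with $p\ge2$. We observe $n$ independent copies of $X=BX+\xi$. The errors $\xi_j$ are independent and centered, with variances $\sigma_j^2>0$, and $B_{jk}\ne0$ exactly when $k\to j\in E$.

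Write $\Sigma=\mathrm{Cov}(X)$, $\Omega^T=(\Sigma_{TT})^{-1}$ and $\Omega=\Omega^V$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Let $d\le d_M$ be the maximum degree of the skeleton. Our loss is $|\widehat E\triangle E|$, which counts a reversed edge twice.

**Ordering-based LBN Learning.** The *family* of $c$ is $\mathrm{Fa}(c)=\{c\}\cup\mathrm{Pa}(c)$. A set $T$ is *ancestral* if it contains the family of each of its members. For such a set,
$$
\Omega^T=\sum_{c\in T}\sigma_c^{-2}L_cL_c^\top,\qquad L_c=e_c-B_{c\cdot}^\top . \tag{2}
$$
Thus $\Omega^T_{jk}=0$ unless $j$ and $k$ share a family. If $j$ is a *sink* of $T$, meaning that it has no child in $T$, then
$$
\Omega^T_{jj}=\sigma_j^{-2},\qquad \Omega^T_{jk}=-B_{jk}/\sigma_j^2\quad(k\ne j). \tag{3}
$$
Ghoshal and Honorio [2018] repeatedly remove the node with the smallest diagonal entry and read its parents from (3). PEM and our algorithm both build on this scheme.

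**Prior Incorporation Approaches.** Recent soft priors come with asymptotic, robustness or prior-mass guarantees [Hwang et al., 2026, Shan and Zhou, 2026, Scutari et al., 2026]. Our use of weak information is closer to work on structured prediction [Globerson et al., 2015, Foster et al., 2018]. Appendix A gives details and credits the tools we use.

## 3 PRIOR INFORMATION MODELING: RANKS AND VOTES

**Edge-specific Ranks.** Let $\eta_{jk}=\eta_{kj}$ be fixed, arbitrary inclusion strengths. Node $j$ sorts the other nodes by decreasing $\eta_{jk}$, breaking ties by label, and $r_j(k)\in\{1,\dots,p-1\}$ is the position of $k$. The *rank* of a pair or edge $e$ with ends $j,k$ is $r_e=\max\{r_j(k),r_k(j)\}$. We measure misspecification by
$$
\Gamma(K)=\sum_{e\in E:\ r_e>K}\log r_e .
$$
This quantity vanishes when every true edge has rank at most $K$.

**Directional Votes.** Each ordered pair $e=(k\to j)$ also receives a vote $y_e\in[-1,1]$, with positive values favoring the edge. Put $y(F)=\sum_{e\in F}y_e$. Let $\omega_e=1$ for $e\in E$ and $\omega_e=-1$ otherwise. The votes have *advantage* $\gamma$ if $\mathbb E[\omega_ey_e]\ge\gamma$ for every $e$.

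For example, labels that are correct with probability 51% have advantage $0.02$. An expert who correctly labels a random 1% of the pairs and abstains elsewhere has advantage $0.01$.

## 4 REPAIR-AUGMENTED LBN LEARNING

The algorithm takes as input $\gamma$ and the constants $\tau,\theta,M,\kappa$ of Assumption 1 below. Set
$$
\delta=\frac{\min(\tau,\theta)}3,\quad \zeta=\frac{\delta}{2M^2},\quad n_0=\Big\lceil\frac{8\kappa}{\zeta^2}\Big\rceil,\quad A=\Big\lceil\frac M\delta\Big\rceil,\quad K=e^{\lfloor n/n_0\rfloor/32}.
$$
We describe the construction on a node set $P\subseteq V$. The main estimator uses $P=V$.

**Local Precision Estimation.** Form $\lfloor n/n_0\rfloor$ disjoint batches of $n_0$ observations. Let $\widehat\Sigma_{jk}$ be a median of the batch means of $X_jX_k$.

The *shortlist graph* $H$ joins all pairs of rank at most $K$. Let $N_P(j)$ be the ball of radius three about $j$ in the induced graph $H[P]$. For $j\in T\cap P$ and $U=T\cap N_P(j)$, choose by a fixed rule a solution of the linear program
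$$
\widehat v^{\,T,j}\in\arg\min\{\|\widehat\Sigma_{UU}v-e_j\|_\infty:\ v\in\mathbb R^U,\ \|v\|_1\le M\}. \tag{4}
$$

**Repair Plans.** A plan $R$ consists of a set $Z\subseteq P$ and, for each $j\in Z$, a *trigger* $t_j\in P$ and a *level* $a_j\in\{\delta,2\delta,\dots,A\delta\}$. Let $r_j^P(t)$ be the position of $t$ in the ranking of $j$ restricted to $P$, with $r_j^P(j)=0$. For a parameter $q\ge1$, the cost of the plan is
$$
\ell(R)=\sum_{j\in Z}\log\{2Aq\,(1+r_j^P(t_j))^2\}.
$$

**Algorithm 1: Backward elimination under a plan $R$**

Start from $T=P$ and $E_R=\emptyset$. Repeat the following until $T$ is empty.

1. Give each $j\in T\setminus Z$ the score $\widehat v^{\,T,j}_j$.
2. Give each $j\in T\cap Z$ the score $a_j$ if $t_j=j$ or $t_j\notin T$, and the score $+\infty$ otherwise.
3. Select the node $j$ of smallest score, breaking ties by label.
4. If $j\notin Z$, add $k\to j$ to $E_R$ for every $H$-neighbor $k\in T\setminus Z$ with $|\widehat v^{\,T,j}_k|\ge\theta/2$.
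5. Remove $j$ from $T$.

Every output $E_R$ is acyclic and is computed without the votes. The votes enter only through the choice
$$
\widehat R\in\arg\max_R\Big\{\frac\gamma2\,y(E_R)-\ell(R)\Big\}. \tag{5}
$$
Our estimator is $\widehat G=(V,\widehat E)$, where $\widehat E=E_{\widehat R}$, $P=V$ and $q=K$. When $K\ge p$, we skip (5) and use the empty plan.

**Computational Complexity.** Algorithm 1 solves at most $p^2$ linear programs. The estimator therefore runs in polynomial time when $K\ge p$. For $K<p$, evaluating (5) is an exhaustive search.

## 5 DIMENSION-FREE CONSISTENCY

**Assumption 1 (Structural Separation and Moments).** *There are positive constants $\tau,\theta,M,\kappa$ and a collection $\mathcal T$ of ancestral sets, with $V\in\mathcal T$, such that:*

*(i) (Gap) If $j\in T\in\mathcal T$ and $\Omega^T_{jj}\le\min_{k\in T}\Omega^T_{kk}+\tau$, then $j$ is a sink of $T$ and $T\setminus\{j\}\in\mathcal T$.*

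*(ii) (Signal) $|B_{jk}|/\sigma_j^2\ge\theta$ for every edge $k\to j$.*

*(iii) (Boundedness) $\|\Omega^T\|_\infty\le M$ for all $T\in\mathcal T$, and $\mathbb EX_j^4\le\kappa$ for all $j$.*

Appendix E derives this from the separation and tail conditions of Hwang et al. [2026], without their estimation stability assumption. Neither faithfulness nor equal variances are required.

**Assumption 2 (Weak Votes).** *The pairs $(y_{j\to k},y_{k\to j})$, $j<k$, are mutually independent and independent of the data. The votes have advantage $\gamma\in(0,1]$.*

**Theorem 5.1 (Prior-adaptive Consistency).** *Suppose that Assumption 1 holds and $n\ge23n_0$. Put $c=1/(64n_0)$ and $Q=6+d+\log_2A$.*

*(a) For arbitrary ranks and votes,*
$$
\Pr(\widehat G=G)\ge1-p^2e^{-2cn}.
$$
*Whenever this bound is positive, the estimator runs in polynomial time.*

*(b) If Assumption 2 also holds, then for arbitrary ranks,*
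$$
\mathbb E|\widehat E\triangle E|\le\frac{8Q}{\gamma^2}\Big\{p\,e^{-cn}+(d+1)\,\Gamma(e^{cn})\Big\}.
$$

Since $e^{-x}\le m!/x^m$, part (a) gives both forms of (1) and places no condition on $\eta$. It combines known estimation tools. The main advance is part (b). If all true edges have rank at most $r$, then $O(\log\{2r/(\gamma\varepsilon)\})$ samples give at most $\varepsilon p$ expected errors, whatever the value of $p$.

The maximum rank need not be bounded. If $\sum_{e\in E}r_e^{a}\le Cp$ for some $a>0$, then $\Gamma(K)\le(2C/a)\,pK^{-a/2}$, and the sample size is again dimension-free.

**Optimality.** Fix $0<\beta\le1/2$, $0\le\gamma\le1/2$ and an integer $r\ge2$. Consider Gaussian LBNs with unit error variances, edge weights $\beta$, indegree at most one, and a skeleton made of disjoint paths. They satisfy Assumption 1 with $(\tau,\theta,M,\kappa)=(\beta^2/2,\beta,4,6)$.

Let every true edge have rank at most $r$, and let the votes be independent signs with means $\gamma\omega_e$. Write $\mathcal R_n$ for the minimax value of $\mathbb E|\widehat E\triangle E|/p$ over this class. Estimators may use the data, $\eta$ and the votes, with unlimited computation. We interpret $1/0$ as $\infty$.

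**Theorem 5.2 (Lower Bounds).** *There is an absolute constant $c_1>0$ such that*
$$
\mathcal R_n\ge c_1\min\Big\{1,\ \min(p,\gamma^{-2})\,e^{-2n\beta^4}\Big\}. \tag{6}
$$
*This holds even if $\eta$ is the indicator of the true skeleton. In addition, $\mathcal R_n\ge1/16$ whenever $4n\beta^2\le\log\min(p,r)-11$.*

On this class the exponent $c$ in Theorem 5.1 has order $\beta^4$, which matches (6).

**Corollary 5.3 (Minimax Sample Size).** *Fix $\tau\le1/8$, $\theta\le1/2$, $M\ge4$ and $\kappa\ge6$. Consider all models satisfying Assumption 1, with true edges of rank at most $r$, where $r\ge2$, and with independent votes of advantage $\gamma\in[0,1/2]$. There is a constant $\varepsilon_0>0$ such that, for $p^{-2}\le\varepsilon\le\varepsilon_0$, the smallest sample size permitting $\mathbb E|\widehat E\triangle E|\le\varepsilon p$ throughout the class is*
$$
\Theta\big(\log\min\{p,\ r/(\gamma\varepsilon)\}\big).
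$$

**Benefit of Directional Information.** At $\gamma=0$, a small constant error fraction requires order $\log p$ samples, even with the true skeleton. At any fixed $\gamma>0$, a constant number suffices. In particular, the deterministic recovery from oracle strengths stated in Proposition 5.2 of Hwang et al. [2026] cannot hold for symmetric $\eta$.

Independence cannot simply be dropped from Assumption 2. Suppose that all votes are correct with probability $\gamma$, and all are fair coins otherwise. They have advantage $\gamma$, but the lower bound for zero advantage still applies with a factor $1-\gamma$.

**Efficient Estimation.** Call the skeleton *$\alpha$-separable* if, for every $\nu\in(0,1)$, deleting at most $\nu p$ nodes leaves components of at most $(2/\nu)^\alpha$ nodes. Forests, planar graphs and all proper minor-closed families have this property for a fixed $\alpha$ [Lipton and Tarjan, 1980, Alon et al., 1990].

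**Theorem 5.4 (Polynomial Time).** *Suppose that Assumptions 1 and 2 hold, that $\|\Sigma\|_\infty\le M$, and that all true edges have rank at most a known $r$. Assume one of the following:*

*(a) the skeleton is $\alpha$-separable for a known $\alpha$;*

*(b) the error variances share a known value and $\gamma\ge\gamma_0$, where $\gamma_0<1$ depends only on $\tau,\theta,M,\kappa$.*

*Then, for $\varepsilon\in(0,1)$ and $n\ge C\log\{2r/(\gamma\varepsilon)\}$, an edge set with $\mathbb E|\widehat E\triangle E|\le\varepsilon p$ can be computed in time $\exp\{(2/(\gamma\varepsilon))^C\}\,\mathrm{poly}(n,p)$. The constant $C$ depends only on $\tau,\theta,M,\kappa$ and, in case (a), on $\alpha$.*

The bound on $\|\Sigma\|_\infty$ is part of the stability assumption of Hwang et al. [2026]. In case (a), the decomposition is learned from the data and the output is acyclic. In case (b), the output may contain cycles.

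Appendices B, C and D prove the upper, lower and computational results, respectively.

## 6 CONCLUSION

A noisy edge-specific prior changes the sample complexity of LBN learning from $\log p$ to $\log\min\{p,r/(\gamma\varepsilon)\}$. Ranks limit the search for neighbors, while votes stop orientation errors from spreading. The lower bounds show that both are needed.

Our results are theoretical, and the algorithms require bounds on the model constants and on $\gamma$. We have not obtained polynomial time for arbitrary graphs and arbitrarily weak votes simultaneously. Whether this is possible remains open.

## A EXISTING APPROACHES AND BORROWED TOOLS

For equal-variance Gaussian models, Gao et al. [2022] obtain the rate $d_{in}\log(p/d_{in})$ by subset search. Daskalakis et al. [2025] remove the dependence on the condition number and prove a lower bound of order $\beta^{-4}\log p$ for exact recovery, where $\beta$ is the smallest edge weight. Shin et al. [2026] reach $d_{in}\log p$ in polynomial time under a forward identifiability condition. Theorem 5.2 extends the $\beta^{-4}\log p$ barrier to a constant error fraction with a known skeleton. Theorem 5.1 shows that weak votes remove it.

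Among prior-based methods, Shan and Zhou [2026] learn how far to trust each edge, with a consistency rate that retains $\log p$. Scutari et al. [2026] bound the mass that a misspecified prior leaves on the true graph. We know of no earlier dimension-free guarantee for the model class considered here.

Globerson et al. [2015] and Foster et al. [2018] recover binary node labels on a known graph. They use fairly accurate measurements to narrow the candidates and weak side information to choose among them. We adopt that principle, along with their use of connected error sets and graph decompositions. Here the graph is unknown and errors spread through an adaptive elimination order, which is what repair plans control.

Program (4) is a variant of CLIME [Cai et al., 2011], with a robust covariance estimate as in Avella-Medina et al. [2018]. Lemma B.4 is a complexity-penalization argument in the style of Barron and Cover [1991]. Scarlett and Cevher [2016] use approximate-recovery Fano bounds for undirected models. Appendix D uses the inverse decay argument of Demko et al. [1984] and greedy partitioning as in Hassidim et al. [2009].

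## B PROOF FOR THEOREM 5.1

### B.1 PRELIMINARIES

Repeatedly removing an exact minimizer in Assumption 1(i) shows that every node is a sink of some $T\in\mathcal T$. By (3), indegrees are at most $M/\theta$. By (2), $\sigma_c^{-2}\le\Omega_{cc}\le M$, so each child of $k$ contributes at least $\theta^2/M$ to $\Omega_{kk}\le M$. Hence $d\le2(M/\theta)^2$.

Call an entry of $\widehat\Sigma$ *accurate* if its error is at most $\zeta$. For nodes we use three terms:

- $j$ is *accurate* if all entries indexed by $N_V(j)\times N_V(j)$ are accurate.
- $j\in P$ is *covered* if every family $\mathrm{Fa}(c)$ containing $j$ lies in $P$ and has all edges into $c$ in $H$.
- $j$ is *good* if it is accurate and covered.

**Lemma B.1.** *Each entry is inaccurate with probability at most $K^{-8}$. If $K\ge2$, each node is inaccurate with probability at most $K^{-2}$.*

*Proof.* We have $\mathrm{Var}(X_jX_k)\le\kappa$. By Chebyshev's inequality, a batch mean has error above $\zeta$ with probability at most $1/8$. The median is inaccurate only if at least half of the batches fail. Hoeffding's inequality bounds this probability by $\exp\{-2(3/8)^2\lfloor n/n_0\rfloor\}\le K^{-8}$.

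Degrees in $H$ are at most $K$, so $|N_V(j)|\le1+K+K(K-1)+K(K-1)^2\le K^3$. A union bound over $K^6$ entries finishes the proof. ∎

The next three lemmas hold for every realization of the data and every shortlist size.

**Lemma B.2.** *Let $T\in\mathcal T$, and let $j\in T\cap P$ be good. If $k=j$, or if $k\in T\cap P$ is a covered $H$-neighbor of $j$, then $|\widehat v^{\,T,j}_k-\Omega^T_{jk}|\le2M^2\zeta=\delta$.*

*Proof.* By (2), the column of $\Omega^T$ indexed by a covered node is supported within distance two of that node in $H[P]$. Thus columns $j$ and $k$, denoted by $v$ and $w$, are supported in $U=T\cap N_P(j)$. It follows that $\Sigma_{UU}v=e_j$ and $\Sigma_{UU}w=e_k$.

The vector $v$ is feasible in (4), with objective at most $M\zeta$. Hence $\widehat v=\widehat v^{\,T,j}$ satisfies $\|\Sigma_{UU}\widehat v-e_j\|_\infty\le2M\zeta$, and
$$
|\widehat v_k-\Omega^T_{jk}|=|w^\top(\Sigma_{UU}\widehat v-e_j)|\le2M^2\zeta. \qquad∎
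$$

**Lemma B.3 (Repair).** *Let $Z$ be the set of nodes of $P$ that are not good. There is a plan $R^*$ on $Z$ such that $E_{R^*}$ consists exactly of the true edges with both ends in $P\setminus Z$. If $P=V$, each trigger $t_j$ is $j$ itself or a child of $j$.*

*Proof.* For every node, choose a level $a_j$ within $\delta$ of $\sigma_j^{-2}\le M$.

We first define a reference elimination on all of $V$. At active set $T$, a good node of $P$ has score $\widehat v^{\,T,j}_j$. Every other node has score $a_j$ if it is a true sink of $T$, and $+\infty$ otherwise. The node of smallest score is removed, with ties broken by label.

Suppose that $T\in\mathcal T$. By Lemma B.2 and (3), every finite score is within $\delta$ of the corresponding diagonal entry of $\Omega^T$. A minimizer of that diagonal is a sink, so its score is finite. The selected node $j$ therefore satisfies $\Omega^T_{jj}\le\min_k\Omega^T_{kk}+2\delta$. By Assumption 1(i), it is a sink and $T\setminus\{j\}\in\mathcal T$. Inductively, the reference run removes only sinks and stays in $\mathcal T$.

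For $j\in Z$, let $s_j$ be the step at which its last child is removed, with $s_j=0$ if it has no children. Let $t_j$ be the last node of $P$ removed at or before step $s_j$. If there is no such node, set $t_j=j$. When $P=V$, this gives the stated triggers.

Consider a step $s$ that removes a node of $P$, and a node $j\in Z$ that is active at the start of this step.

- If $s>s_j$, then $j$ is a sink. Also, $t_j=j$ or $t_j$ has already been removed.
- If $s\le s_j$, then $j$ is not a sink. Also, $t_j\ne j$ and $t_j$ is removed at step $s$ or later.

In both cases, step 2 of Algorithm 1 assigns the reference score. Scores of good nodes depend only on $T\cap P$. By induction, Algorithm 1 removes the nodes of $P$ in the reference order.

Finally, suppose that a good node $j$ is removed. All its parents are active $H$-neighbors. For each good active $H$-neighbor $k$, Lemma B.2 and (3) give $|\widehat v_k^{\,T,j}|\ge2\theta/3$ if $k$ is a parent, and $|\widehat v_k^{\,T,j}|\le\theta/3$ otherwise. Step 4 therefore returns exactly the claimed edges. ∎

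**Lemma B.4 (Selection).** *Let $E_P$ be the set of true edges within $P$. Under Assumption 2, conditionally on the data, the plan (5) satisfies*
$$
\mathbb E|E_{\widehat R}\triangle E_P|\le\frac4{\gamma^2}\Big\{\ell(R^*)+\frac{d|Z|}2+\frac{|P|}q\Big\}.
$$

*Proof.* Since $\sum_{i\ge1}i^{-2}<2$, summing over levels and triggers gives
$$
\sum_Re^{-\ell(R)}\le(1+1/q)^{|P|}\le e^{|P|/q}.
$$
Fix $R$ and put $h_R=|E_R\triangle E_P|$. Then
$$
y(E_R)-y(E_P)=-\sum_{e\in E_R\triangle E_P}\omega_ey_e .
$$
Group this sum by unordered pairs. The groups are independent. A group with $i\le2$ terms lies in $[-i,i]$ and has mean at most $-\gamma i$. By Hoeffding's lemma, its moment generating function at $\gamma/2$ is at most $\exp(-\gamma^2i/2+\gamma^2i^2/8)\le\exp(-\gamma^2i/4)$. Thus
$$
W_R=\frac\gamma2\{y(E_R)-y(E_P)\}+\frac{\gamma^2}4h_R-\ell(R)
$$
satisfies $\mathbb Ee^{W_R}\le e^{-\ell(R)}$. Jensen's inequality gives $\mathbb EW_{\widehat R}\le\log\sum_R\mathbb Ee^{W_R}\le|P|/q$.

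Lemma B.3 gives $h_{R^*}\le d|Z|$, so $y(E_{R^*})-y(E_P)\ge-d|Z|$. By the optimality of $\widehat R$ and $\gamma\le1$,
$$
W_{\widehat R}\ge\gamma^2h_{\widehat R}/4-d|Z|/2-\ell(R^*).
$$
Taking expectations proves the lemma. ∎

### B.2 PROOF OF THEOREM 5.1

The condition $n\ge23n_0$ ensures that $K\ge\max(2,e^{cn})$.

Suppose first that $K\ge p$. Then $H$ is complete and all nodes are covered. With probability at least $1-p^2K^{-8}$, all entries are accurate. On that event $Z=\emptyset$, and the empty plan returns $E$ by Lemma B.3. This proves (a) in this case. It also gives
$$
\mathbb E|\widehat E\triangle E|\le p^4K^{-8}\le K^{-4}, \tag{7}
$$
which implies (b).

Suppose now that $K<p$. The bound in (a) is negative, so only (b) remains. Write $\Gamma=\Gamma(K)$. At most $\Gamma/\log K$ true edges lie outside $H$, and each leaves at most $d+1$ nodes uncovered. By Lemma B.1,
$$
\mathbb E|Z|\le pK^{-2}+(d+1)\Gamma/\log K .
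$$
For $j\in Z$, we have $1+r^V_j(t_j)\le2K$ unless $e=(j\to t_j)$ is a true edge outside $H$. In that case $1+r^V_j(t_j)\le2r_e$. Distinct nodes $j$ give distinct edges, so
$$
\ell(R^*)\le|Z|\log(8AK^3)+2\Gamma .
$$
Since $K\ge2$, we have $\log(8AK^3)+d/2\le Q\log K$. Lemma B.4 now yields
$$
\mathbb E|\widehat E\triangle E|\le\frac4{\gamma^2}\Big\{\frac{(Q+1)p}K+\big(Q(d+1)+2\big)\Gamma\Big\}\le\frac{8Q}{\gamma^2}\Big\{\frac pK+(d+1)\Gamma\Big\}.
$$
The result follows because $K\ge e^{cn}$ and $\Gamma(\cdot)$ is nonincreasing. ∎

## C PROOFS FOR THEOREM 5.2 AND COROLLARY 5.3

Each construction divides the nodes into equal groups, leaves any remainder isolated, and draws the graph independently in each group. Observations outside a group are independent of its graph and its observations. Bayes risks therefore add over groups. Put $m_*=\min(p,\gamma^{-2})$.

### C.1 PATHS WITH A HIDDEN SOURCE

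Take a path on $1,\dots,3s$, and let $\eta$ indicate the skeleton. Let $P_a$ be the law of one observation when all edges point away from node $a$. Let $P_0$ be the stationary Gaussian autoregression with covariances $v\beta^{|i-j|}$, where $v=(1-\beta^2)^{-1}$.

The precision matrix of $P_0$ has entries $-\beta$ on the path, diagonal entries $1+\beta^2(\deg(i)-1)$, and determinant $1/v$. By (2), the precision matrix of $P_a$ is obtained by adding $\beta^2e_ae_a^\top$, and it has determinant one. Hence
$$
\Lambda_a:=\frac{dP_a}{dP_0}=\sqrt v\,e^{-\beta^2x_a^2/2}.
$$
A Gaussian integral and the identity $1+\beta^2v=v$ give
$$
\mathbb E_0[\Lambda_a\Lambda_b]=v\big\{v^2-\beta^4v^2\beta^{2|a-b|}\big\}^{-1/2}=\big(1-\beta^{4+2|a-b|}\big)^{-1/2}.
$$

Let $\bar P$ be the average of $P_a^{\otimes n}$ over any $s$ values of $a$. The function $x\mapsto(1-\beta^4x)^{-n/2}-1$ is convex on $[0,1]$, vanishes at zero, and is at most $e^{n\beta^4}$ at one. Therefore
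$$
\chi^2(\bar P\,\|\,P_0^{\otimes n})\le\frac{e^{n\beta^4}}{s^2}\sum_{a,b}\beta^{2|a-b|}\le\frac{5e^{n\beta^4}}{3s}. \tag{8}
$$

Suppose that $m_*\ge6000e^{n\beta^4}$, and take $s=\lfloor m_*/192\rfloor$. Then (8) is at most $1/16$, so the total variation distance is at most $1/8$.

At most $6s$ votes have a law that depends on $a$. Each has Kullback–Leibler (KL) divergence at most $\gamma^2$ from a fair sign. By Pinsker's inequality, their joint law is within $\sqrt{3s\gamma^2}\le1/8$ of independent fair signs, for every $a$. Thus the mixture law of the data and these votes is within $1/4$ of a fixed reference law.

Draw the source uniformly from the first $s$ nodes or from the last $s$ nodes, with equal probabilities. These two hypotheses are within total variation distance $1/2$. They orient each edge $\{i,i+1\}$, $s\le i\le2s$, in opposite ways. Every estimator errs on each such edge with probability at least $1/4$. There are at least $p/(6s)$ groups, so $\mathcal R_n\ge1/24$.

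### C.2 SINGLE EDGES

Use groups of two nodes joined by a randomly oriented edge, with $\eta$ again indicating the skeleton. The KL divergence between the two orientations is $\beta^4/2$ per observation. The two votes contribute $2\gamma\log\frac{1+\gamma}{1-\gamma}\le\log3$.

The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$. There are at least $p/3$ groups, so $\mathcal R_n\ge e^{-n\beta^4}/36$. If $m_*<6000e^{n\beta^4}$, this is at least $m_*e^{-2n\beta^4}/216000$. Together with Section C.1, this proves (6).

### C.3 HIDDEN MATCHINGS

Put $s=\lfloor\min(p,r)/2\rfloor$. Each group has $s$ sources and $s$ children, joined by a uniformly random perfect matching. Let $\eta$ equal one within groups and zero elsewhere, so that true edges have rank at most $r$. The KL divergence between any two matchings, including the votes, is at most $s(n\beta^2+\log3)$.

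We use the following form of Fano's inequality [Duchi and Wainwright, 2013]. Suppose that a parameter is uniform on $N$ values with pairwise KL divergences at most $I$, and that each possible output is close to at most $N'$ values. Then the output fails to be close with probability at least $1-(I+\log2)/\log(N/N')$.

Call an edge set close to a matching if they differ in at most $s/2$ edges. Two matchings close to the same set agree on at least $t=\lceil s/2\rceil$ children. Hence $N=s!$ and $N'\le\binom st(s-t)!=s!/t!$.

Under the hypothesis $4n\beta^2\le\log\min(p,r)-11$,
$$
\log t!\ge\frac s2\log\frac s{2e}\ge2s(n\beta^2+2)\ge2(I+\log2).
$$
Each group thus contributes at least $s/4$ expected errors. There are at least $p/(4s)$ groups, which gives $\mathcal R_n\ge1/16$. ∎

### C.4 PROOF OF COROLLARY 5.3

By (7), the condition $e^{cn}\ge p$ suffices, including when $\gamma=0$. By Theorem 5.1(b), so does $e^{cn}\ge\max\{r,8Q/(\gamma^2\varepsilon)\}$. The quantity $Q$ is bounded in terms of the fixed constants, which proves the upper bound.

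For the lower bound, apply Theorem 5.2 with $\beta=1/2$. If $\mathcal R_n\le\varepsilon<\min(c_1,1/16)$, then
$$
n/8\ge\log(c_1m_*/\varepsilon),\qquad n\ge\log\min(p,r)-11 .
$$
Add these inequalities, and choose $\varepsilon_0$ so that $\frac12\log(1/\varepsilon_0)\ge11+\log(1/c_1)$. This gives
$$
\frac{9n}8\ge\frac12\log\frac{m_*\min(p,r)}\varepsilon\ge\frac12\log\min\Big\{p,\frac r{\gamma\varepsilon}\Big\}. \qquad∎
$$

## D PROOF FOR THEOREM 5.4

### D.1 PRELIMINARIES

In this appendix, $d$ denotes the known degree bound $\lceil2(M/\theta)^2\rceil$, and $C$ may change from line to line. Put $u=\theta^2/(4M^3)$. Let $\mathcal C$ join distinct nodes $a,b$ whenever $|\Sigma_{ab}|\ge u$. Its degrees are at most $\Delta=\lceil M/u\rceil$.

**Lemma D.1.** *Every family is connected by its internal pairs with $|\Sigma_{ab}|\ge3u$. Moreover, the ends of each edge of $\mathcal C$ are within skeleton distance $2L$, for a constant $L$.*

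*Proof.* The eigenvalues of $\Sigma$ and $\Omega$ lie in $[1/M,M]$. Let $j$ be a sink of $T\in\mathcal T$, and let $v$ be column $j$ of $\Omega^T$. This vector is supported on $\mathrm{Fa}(j)$. If the family had a component $S$ not containing $j$, then
$$
0=v_S^\top(\Sigma_{TT}v)_S\ge\theta^2/M-3uM^2>0,
$$
a contradiction.

Next, write $\Sigma=M^{-1}\sum_{i\ge0}(I_p-\Omega/M)^i$. If $a$ and $b$ are more than $2L$ apart, then by (2) the terms with $i\le L$ vanish at $(a,b)$. Hence $|\Sigma_{ab}|\le M(1-M^{-2})^{L+1}$, which is below $u$ for a large constant $L$. ∎

Use the shortlist size $K=\max(r,2)$. Decrease $\zeta$ to a sufficiently small constant, at most $u$, and enlarge the batches accordingly. By the proof of Lemma B.1, each node is inaccurate with probability at most $\varphi=K^6e^{-c'n}$, for a constant $c'>0$. Enlarging the constant in the sample size makes $\varphi$ smaller than any fixed power of $\gamma\varepsilon/2$.

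Form $\widehat{\mathcal C}$ by joining pairs at $H$-distance at most two with $|\widehat\Sigma_{ab}|\ge2u$, and then deleting all edges at nodes of degree above $\Delta$. For every accurate node $j$:

- **(P1)** each edge of $\widehat{\mathcal C}$ at $j$ belongs to $\mathcal C$;
- **(P2)** $\mathrm{Fa}(j)$ induces a connected subgraph of $\widehat{\mathcal C}$.

Property (P1) follows from $\zeta\le u$. For (P2), every pair examined at a member of $\mathrm{Fa}(j)$ lies in $N_V(j)$. No member therefore has degree above $\Delta$, and all the connecting pairs from Lemma D.1 are retained.

We also use a counting fact. In a graph of maximum degree $\Delta$, at most $\Delta^{2w}$ connected sets of size $w$ contain a given node, since each is traced by a walk around a spanning tree.

### D.2 SEPARABLE GRAPHS

Fix $\nu\in(0,1)$, put $b=(2/\nu^2)^\alpha$, and suppose that $\varphi\le\nu^2$. Repeatedly find a connected set $S$ in the remaining part of $\widehat{\mathcal C}$ that has at most $b$ nodes and at most $\nu|S|$ edges to the other remaining nodes. Declare it a block and remove it. When no such set exists, split the leftover set $W$ into singleton blocks.

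For the analysis, choose at most $\nu^2p$ nodes whose deletion leaves skeleton components of size at most $b$. Let $Y$ contain all nodes within skeleton distance $2L$ of them, together with all inaccurate nodes. Then $\mathbb E|Y|\le C\nu^2p$. By (P1) and Lemma D.1, every component of $\widehat{\mathcal C}-Y$ has at most $b$ nodes.

Since the procedure has stopped, each component $S$ of $\widehat{\mathcal C}[W\setminus Y]$ sends more than $\nu|S|$ edges to $Y$. Thus $|W|\le(1+\Delta/\nu)|Y|$. The number of edges of $\widehat{\mathcal C}$ between blocks is at most $\nu p+\Delta|W|$, whose expectation is at most $C\nu p$.

By (P2), a family $\mathrm{Fa}(j)$ is split between blocks only if $j$ is inaccurate or the family contains such an edge. Families have at most $d+1$ nodes, and each node belongs to at most $d+1$ families. The expected number of nodes that are not good in their own block is therefore at most $C\nu p$.

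Run (5) in each block with $q=1/\nu$, and return the union of the outputs. The blocks depend only on the data and $\eta$, so Lemma B.4 applies to each. A repaired node costs at most $\log(2Ab^2/\nu)$, and every true edge between blocks has uncovered ends. Consequently,
$$
\mathbb E|\widehat E\triangle E|\le C\gamma^{-2}\nu\log(2/\nu)\,p .
$$
Taking $\nu$ to be a small constant times $(\gamma^2\varepsilon)^2$ makes this at most $\varepsilon p$.

Each partition step examines at most $pb\Delta^{2b}$ sets. Each block has at most $(1+Ab)^b$ plans. This gives the stated running time and proves (a).

### D.3 ARBITRARY GRAPHS WITH EQUAL VARIANCES

The common variance lies in $[1/M,M]$. After adjusting constants, we may rescale it to one and assume $\theta\le1$.

Let $J$ consist of the edges of $H$ whose ends are within distance $d$ in $\widehat{\mathcal C}$. Its degrees are at most $D=(\Delta+1)^d$. Write $J(j)$ for the neighbors of $j$ and $J[j]=J(j)\cup\{j\}$.

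**Local estimator.** Fix an integer $h\ge1$ and a node $o$. Let $\mathcal B_i$ be the ball of radius $i$ about $o$ in $J$. An *assignment* gives each $j\in\mathcal B_h$ a parent set $S_j\subseteq J(j)$. Define $\widehat L_j$ to equal one at $j$, $-\widehat\Sigma_{S_jS_j}^{-1}\widehat\Sigma_{S_jj}$ on $S_j$, and zero elsewhere. The assignment is *feasible* if these inverses exist and
$$
|\widehat L_{j,k}|\ge\theta/2\qquad(j\in\mathcal B_h,\ k\in S_j), \tag{9}
$$
$$
\Big|\sum_{c\in J[j]}\widehat L_{c,j}\widehat L_{c,k}-\widehat v_k^{\,V,j}\Big|\le\theta^2/16\qquad(j\in\mathcal B_{h-1},\ k\in J[j]). \tag{10}
$$
Choose a feasible assignment with the largest total vote, and report $S_o$ as the parent set of $o$. Report the empty set if no assignment is feasible. Do this for every $o$.

**Feasibility of the truth.** Except with probability $(\Delta+1)^{dh}\varphi$, all nodes within $\mathcal C$-distance $dh$ of $o$ are accurate. Condition on data with this property.

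By (P1), these nodes include $\mathcal B_h$. By Lemma D.1, they also include the children of nodes in $\mathcal B_{h-1}$. Property (P2) then shows that $J(j)$ contains all parents of $j\in\mathcal B_h$, and all children of $j\in\mathcal B_{h-1}$.

Principal submatrices of $\Sigma$ have eigenvalues at least $1/M$, and $|S_j|\le D$. Hence, for small $\zeta$, the equality $S_j=\mathrm{Pa}(j)$ implies $\|\widehat L_j-L_j\|_\infty\le C\zeta$. By (2) and Lemma B.2, the true assignment is feasible.

**Wrong components are large.** Suppose that $S_o\ne\mathrm{Pa}(o)$. Link two wrongly assigned nodes if their $J$-distance is at most two, and let $W$ be the component of $o$.

Assume that $W\subseteq\mathcal B_{h-1}$, and let $j$ be the last node of $W$ in a true topological ordering. Every wrongly assigned $c\in J(j)$ lies in $W$, so it is not a child of $j$ and $L_{c,j}=0$. Comparing (10) at $k=j$ with (2) gives
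$$
\sum_{c\in J(j)\cap W}\widehat L_{c,j}^2\le\theta^2/16+C\zeta<\theta^2/4 .
$$
By (9), all these coefficients vanish. The same comparison at $k\in J(j)$ now gives $|\widehat L_{j,k}-L_{j,k}|<\theta/2$. By (9) and Assumption 1(ii), $S_j=\mathrm{Pa}(j)$, a contradiction. Thus $W$ reaches distance $h$ from $o$, and $|W|\ge h/2$.

**Large components are unlikely.** Correcting all parent sets on $W$ preserves feasibility. Indeed, each constraint involves nodes at pairwise distance at most two, so it is either unchanged or left with only correct parent sets.

Let $F$ be the set of directed pairs changed by this correction. Then $|F|\ge|W|$, and optimality gives $\sum_{e\in F}\omega_ey_e\le0$.

Put $\rho=(1-\gamma_0)/2$ and $z_e=(1-\omega_ey_e)/2\in[0,1]$, so that $\mathbb Ez_e\le\rho$. For a fixed $F$, group the $z_e$ by unordered pairs. By convexity, each group has moment generating function at most $1+\rho e^{2\lambda}$ at $\lambda>0$. Taking $e^{2\lambda}=1/\rho$ gives
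$$
\Pr\Big(\sum_{e\in F}\omega_ey_e\le0\Big)=\Pr\Big(\sum_{e\in F}z_e\ge\frac{|F|}2\Big)\le(2\rho^{1/4})^{|F|}.
$$

There are at most $(D^42^D)^w$ choices of a linked set of size $w$ containing $o$, together with its parent sets. Choose $\gamma_0<1$ so that $2\rho^{1/4}D^42^D\le1/4$. A union bound over $w\ge h/2$ gives
$$
\Pr\{S_o\ne\mathrm{Pa}(o)\}\le2^{1-h}+(\Delta+1)^{dh}\varphi .
$$

A wrong parent set contributes at most $D+d$ errors. Take $h=\lceil\log_2\{4(D+d)/\varepsilon\}\rceil$, and enlarge the sample-size constant so that the second term is at most $\varepsilon/\{2(D+d)\}$. The expected loss is then at most $\varepsilon p$.

Each node requires examining at most $2^{D(D+1)^h}\le\exp\{(2/\varepsilon)^C\}$ assignments. This proves (b). ∎

## E RELATION TO THE ASSUMPTIONS OF PEM

Hwang et al. [2026] assume $\Lambda_{\min}(\Sigma)\ge k_1$, bounded variances, a gap $\tau_{\min}$ and a signal bound $\theta_{\min}$.

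**Signal and Boundedness.** By (3), their signal condition gives Assumption 1(ii) with $\theta=\theta_{\min}$. Either of their tail conditions bounds the fourth moments.

Every row of every $\Omega^T$ has Euclidean norm at most $1/k_1$. By (3), indegrees are at most $D_0=(k_1\theta)^{-2}$. Each child of $k$ adds at least $k_1\theta^2$ to $\Omega_{kk}\le1/k_1$, so outdegrees obey the same bound. For ancestral $T$, each row of $\Omega^T$ then has at most $(D_0+1)^2$ nonzero entries. Assumption 1(iii) follows with $M=(D_0+1)/k_1$.

**Gap.** Their gap condition compares the last node of each prefix of a topological ordering with its ancestors. If it holds for every topological ordering, take $\mathcal T$ to be all ancestral sets. Every nonsink of $T$ is an ancestor of a sink of $T$, so its diagonal entry exceeds the minimum by more than $\tau_{\min}$.

Their proof, in its inequality (8), instead uses one ordering and compares the last node with all remaining nodes. In that case, take $\mathcal T$ to be the prefixes of that ordering. Either form gives Assumption 1(i) with $\tau=\tau_{\min}$.

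Comparing only with ancestors along a single ordering would not identify the graph. Take Gaussian errors with variances $(1,1,1/2)$ and
$$
X_1=\xi_1,\qquad X_2=X_1+\xi_2,\qquad X_3=X_1/2+\xi_3 .
$$
The diagonals of $\Omega$, $\Omega^{\{1,2\}}$ and $\Omega^{\{1,3\}}$ are $(5/2,1,2)$, $(2,1)$ and $(3/2,2)$. This graph passes the weaker comparison with ordering $(1,2,3)$. The Markov-equivalent chain $3\to1\to2$ represents the same distribution and passes it with ordering $(3,1,2)$.
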